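\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\NE}{\operatorname{NE}}
\newcommand{\LE}{\operatorname{LE}}
\newcommand{\RE}{\operatorname{RE}}
\newcommand{\OS}{\operatorname{OE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Principal component error in factor models at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
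\maketitle

\begin{abstract}
Bernstein et al.\ (2026) found the limiting angle between a sample principal component and its target when the number of variables $p$ grows, the sample size $n$ is fixed, the factors are pervasive, and the specific returns are independent and stationary over time. We give a formula for this angle that requires no relation between $n$ and $p$. It allows weak factors and heteroskedastic, serially correlated specific returns, and it needs only four moments. The formula is read from the singular vectors of one deterministic matrix. For pervasive factors its \emph{relative} error is of order $p^{-1/2}$, uniformly in $n$. More generally, it is asymptotically exact for any separated eigenvalue that diverges, however slowly. Both terms of the error bound are sharp, and no formula based on the covariance of the noise is valid for bounded eigenvalues. The formula contains a third error component, which we call leakage, that is invisible at fixed $n$. For pervasive factors and stationary, serially independent noise, leakage makes the out-of-subspace error estimable in ratio if and only if $n=o(p^2)$.
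\end{abstract}

\noindent\textbf{Keywords:} statistical factor model, principal direction, weak factors, heteroskedasticity, estimation error, finite-sample bound

\section{Introduction}

Suppose that $n$ observations of $p$ variables follow a $k$-factor model, so that the data matrix is
\[
Y=BF+Z .
\]
The $j$th sample principal component $h_j$ is used to estimate the $j$th principal direction $b_j$ of the systematic covariance matrix. \citet[Theorem~1]{bernstein} proved that, for fixed $n$ and $p\to\infty$,
\begin{equation}\label{eq:old}
\sin^2\angle(h_j,b_j)\longrightarrow
\frac{\delta^2}{n\lambda_j+\delta^2}+\frac{n\lambda_j}{n\lambda_j+\delta^2}\,\RE_j .
\end{equation}
Here $\delta^2$ is the average specific variance, $p\lambda_j$ is the realized variance of the $j$th systematic component, and the rotation error $\RE_j$ is the error of principal component analysis (PCA) applied to $BF$.

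A user has a single pair $(n,p)$, and a limit at fixed $n$ does not say whether \eqref{eq:old} applies to it. Moreover, the error is small when $n$ is large, so an approximation is informative only if its relative error is small. Finally, factors may be weak, and specific volatility changes over time. We address these issues together.

\paragraph{The main result.}
Condition on $F$, put $\Gamma=\E Z^\top Z$ and $\Psi=\E ZZ^\top$, and form the \emph{bordered matrix}
\begin{equation}\label{eq:border}
\bar Y=\begin{pmatrix}BF&\Psi^{1/2}\\ \Gamma^{1/2}&0\end{pmatrix}.
\end{equation}
Let $u_j$ consist of the first $p$ coordinates of its $j$th unit left singular vector. Let $\sigma_j^2$ be the $j$th eigenvalue of $\E Y^\top Y$, assumed to differ from its neighbors by a constant factor. When $k$ and the specific covariances are bounded, Theorem~\ref{thm:main} gives
\[
\sin^2\angle(h_j,b_j)=\big(1-\ip{u_j}{b_j}^2\big)
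\Big(1+O_P\Big(\frac1{\sqrt p}+\frac{n}{\sigma_j^2}\Big)\Big).
\]
For a pervasive factor $\sigma_j^2\asymp np$, so the relative error is $O_P(p^{-1/2})$ whatever the value of $n$.

\paragraph{Three sources of error.}
The leading term splits as
\[
1-\ip{u_j}{b_j}^2=\NE_j+\LE_j+(1-\NE_j-\LE_j)\RE_j .
\]
\emph{Noise error} $\NE_j$ generalizes the first term of \eqref{eq:old}. \emph{Leakage error} $\LE_j$ is a deterministic tilt of $h_j$ out of the factor subspace, caused by the cross-sectional covariance of the specific returns. \emph{Rotation error} $\RE_j$ lies within that subspace. In general it depends on the noise as well as on the factor path.

\paragraph{Estimable and non-estimable error.}
For stationary, serially independent noise, the eigenvalue ratio used by \citet{bernstein} estimates $\NE_j$ at every sample size (Theorem~\ref{thm:est}). No statistic can account for $\LE_j$ (Theorem~\ref{thm:leak}).

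Section~\ref{sec:lit} places these results in the literature. Sections~\ref{sec:model} and~\ref{sec:ass} give the model and assumptions, and Section~\ref{sec:gram} defines the three errors. Theorem~\ref{thm:main} is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:est} treats estimability and Section~\ref{sec:sharp} treats sharpness. Section~\ref{sec:prior} compares the results with their closest antecedents. The moment bounds are proved in Appendix~\ref{app}.

\section{Related literature and new contributions}\label{sec:lit}

\subsection{Antecedents}

Formulas for eigenvector angles are usually tied to an asymptotic regime. Fixed $n$ is treated by \citet{jung}, \citet{shen} and \citet{bernstein}. Proportional growth of $n$ and $p$ with bounded spikes is treated by \citet{paul}, \citet{bgn} and \citet{onatski}. Diverging spikes with $n\to\infty$ are treated by \citet{wangfan} and \citet{chp}. An econometric literature gives rates and normal approximations where PCA is consistent \citep{bai,baing,choi,fyz}.

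\subsection{Our contributions}

Theorem~\ref{thm:main} replaces \eqref{eq:old} by a finite-sample statement under weaker assumptions on the noise and on the strength of the factors. Theorem~\ref{thm:sharp} shows that its rate and its condition on the eigenvalue cannot be improved. Theorems~\ref{thm:est} and~\ref{thm:leak} locate the sample size at which the out-of-subspace error ceases to be estimable. Proposition~\ref{prop:as} gives almost sure limits at fixed $n$. It settles two questions left open by \citet[Appendix~A.4]{bernstein}, on date-dependent noise levels and on specific covariances of norm $p^\alpha$ with $1/2\le\alpha<1$.

\section{The factor model and the estimation target}\label{sec:model}

The loadings $B\in\R^{p\times k}$ are deterministic, the factor path is $F\in\R^{k\times n}$, and $X:=BF$ has rank $k$. If $\Sigma_f$ is the covariance of the factor returns, the principal directions $b_1,\dots,b_k$ are orthonormal leading eigenvectors of $B\Sigma_fB^\top$. They span the column space $\mc B$ of $B$. We write $\Pi_{\mc V}$ for the orthogonal projector onto a subspace $\mc V$, and set $\Pi=\Pi_{\mc B}$ and $\Pi^\perp=I-\Pi$. For a unit vector $h$, $\sin^2\angle(h,\mc V)=1-\|\Pi_{\mc V}h\|^2$. The angle between two vectors is the angle between the lines they span.

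Let $\hat s_1^2\ge\dots\ge\hat s_n^2$ be the eigenvalues of $Y^\top Y$. Let $h_j$ and $\hat w_j$ be the $j$th unit left and right singular vectors of $Y$. Unless we say otherwise, probabilities and expectations are conditional on $F$, whose law plays no role. Matrix norms are spectral unless marked $\mathrm{Fr}$.

\section{Model and data assumptions}\label{sec:ass}

\begin{assumption}[Specific returns]\label{a:noise}
$Z=\Xi T$, where $T\in\R^{n\times n}$ is deterministic with $\|T\|\le1$, and the columns $\xi_1,\dots,\xi_n$ of $\Xi$ are independent with mean zero. There are numbers $0<\kappa\le\tau$ such that, for every $l$ and every unit vector $a$,
\[
\E(a^\top\xi_l)^4\le\kappa^2,\qquad
\E\|\xi_l\|^2\le\tau,\qquad
\Var\|\xi_l\|^2\le\kappa\tau .
\]
\end{assumption}

\begin{remark}
The noise model of \citet{bernstein} is the case of identically distributed columns with $T=I$, $\kappa\asymp1$ and $\tau\asymp p$. Here each date may have its own law and covariance matrix, and $T$ introduces serial correlation. Volatility shocks common to all variables can be included by conditioning on their path. The coordinates of $\xi_l$ need not be linear combinations of independent variables.
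\end{remark}

The matrices $\Gamma=\E Z^\top Z$ and $\Psi=\E ZZ^\top$ satisfy $\|\Gamma\|\le\tau$ and $\|\Psi\|\le n\kappa$. Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $\E Y^\top Y=X^\top X+\Gamma$, with unit eigenvectors $w_1,\dots,w_n$. Put $\sigma_i=0$ for $i>n$. Fix $j\le k$.

\begin{assumption}[Nondegeneracy and separation]\label{a:gap}
For some $\gamma\in(0,1]$, we have $\Gamma\succeq\gamma\tau I$ and $|\sigma_i-\sigma_j|\ge\gamma\sigma_j$ for all $i\ne j$.
\end{assumption}

The other factors may be tied, or arbitrarily stronger or weaker than the $j$th. Our bounds involve two numbers,
\begin{equation}\label{eq:eps}
\eps:=k\sqrt{\frac\kappa\tau}+\frac{n\kappa}{\sigma_j^2},
\qquad
\eps':=\frac{n\kappa}{\sigma_j\sqrt\tau}.
\end{equation}
Suppose $k\asymp\kappa\asymp1$, $\tau\asymp p$ and $\sigma_j^2\asymp np^{a}$, where $a=1$ is the pervasive case. Then $\eps\asymp p^{-1/2}+p^{-a}$, which does not involve $n$, and $\eps'^2\asymp n/p^{1+a}$.

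\section{Two-sided Gram reduction}\label{sec:gram}

When $n$ is fixed, it is enough to replace $Y^\top Y$ by its expectation. When $n$ is very large, the expectation of $YY^\top$ matters too. The bordered matrix \eqref{eq:border} retains both: the upper left blocks of $\bar Y^\top\bar Y$ and $\bar Y\bar Y^\top$ are $\E Y^\top Y$ and $\E YY^\top$.

\paragraph{Singular vectors of the bordered matrix.}
Let $s_1\ge s_2\ge\cdots$ be the singular values of $\bar Y$. Replacing $\Psi^{1/2}$ by zero gives a matrix with singular values $\sigma_i$, so Weyl's inequality yields $|s_i-\sigma_i|\le\sqrt{n\kappa}\le\sqrt\eps\,\sigma_j$. Assume $\eps\le\gamma^2/25$. Then
\begin{equation}\label{eq:bargap}
\tfrac45\sigma_j\le s_j\le\tfrac65\sigma_j,\qquad
|s_i-s_j|\ge\gamma s_j/2\quad(i\ne j).
\end{equation}
The $j$th unit left and right singular vectors of $\bar Y$ have the forms $\bar h_j=(u_j,\Gamma^{1/2}v_j/s_j)$ and $(v_j,\Psi^{1/2}u_j/s_j)$, where $u_j\in\R^p$ and $v_j\in\R^n$ satisfy
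\begin{equation}\label{eq:uv}
Xv_j+\Psi u_j/s_j=s_ju_j,\qquad
X^\top u_j+\Gamma v_j/s_j=s_jv_j .
\end{equation}
In particular $1-2\eps\le\|v_j\|^2\le1$.

\paragraph{The three errors.}
Define
\[
\NE_j:=1-\|u_j\|^2=\frac{v_j^\top\Gamma v_j}{s_j^2},\qquad
\LE_j:=\|\Pi^\perp u_j\|^2=\frac{\|\Pi^\perp\Psi u_j\|^2}{s_j^4},\qquad
\RE_j:=\sin^2\angle(\Pi u_j,b_j),
\]
with $\RE_j=0$ if $\Pi u_j=0$. The out-of-subspace error is $\OS_j:=\NE_j+\LE_j=1-\|\Pi u_j\|^2$. The bounds on $\Gamma$ and $\Psi$ give
\begin{equation}\label{eq:sizes}
\frac{\gamma\tau}{2s_j^2}\le\NE_j\le\frac{\tau}{s_j^2},
\qquad
\LE_j\le\frac{4\eps'^2}{\gamma}\NE_j .
\end{equation}

\section{Errors in principal directions}\label{sec:main}

\subsection{Error decomposition}

\begin{theorem}[Error decomposition at every sample size]\label{thm:main}
For $\gamma\in(0,1]$ and $\eta\in(0,1)$ there are constants $c,C>0$, depending on nothing else, with the following property. Let Assumptions~\ref{a:noise} and~\ref{a:gap} hold, with $\eps\le c$. Then each of the following bounds holds with probability at least $1-\eta$.

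\medskip\noindent
(i) Angles are given by the bordered matrix. For any fixed subspace $\mc V\subset\R^p$ of dimension at most $k$,
\begin{equation}\label{eq:main}
\left|\frac{\sin^2\angle(h_j,\mc V)}{1-\|\Pi_{\mc V}u_j\|^2}-1\right|\le C\eps .
\end{equation}
In particular,
\begin{equation}\label{eq:main2}
\left|\frac{\sin^2\angle(h_j,b_j)}{\NE_j+\LE_j+(1-\OS_j)\RE_j}-1\right|\le C\eps,
\qquad
\left|\frac{\sin^2\angle(h_j,\mc B)}{\NE_j+\LE_j}-1\right|\le C\eps .
\end{equation}

\noindent
(ii) The in-subspace part of $h_j$ is nearly deterministic. For a suitable sign of $h_j$,
\[
\|h_j-u_j-Zv_j/s_j\|^2+\|\Pi h_j-\Pi u_j\|^2\le C\eps\NE_j .
\]
\end{theorem}

By (ii), $\sin^2\angle(\Pi h_j,b_j)-\RE_j\to0$ in probability when $\eps\to0$ and $\OS_j$ stays away from $1$. When $\eps'$ is small, $\Psi$ can be ignored and two terms remain. Put
\[
\OS_j^0:=w_j^\top\Gamma w_j/\sigma_j^2,\qquad
\RE_j^0:=\sin^2\angle(Xw_j,b_j),
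\]
with $\RE_j^0=0$ if $Xw_j=0$.

\begin{corollary}[The two-term formula]\label{cor:two}
In the setting of Theorem~\ref{thm:main}, suppose also that $\eps'\le1$. With probability at least $1-\eta$,
\[
\left|\frac{\sin^2\angle(h_j,b_j)}{\OS^0_j+(1-\OS^0_j)\RE^0_j}-1\right|\le C(\eps+\eps').
\]
\end{corollary}

If $\Gamma=p\delta^2I$ and $np\lambda_j$ is the $j$th eigenvalue of $X^\top X$, then $\OS_j^0=\delta^2/(n\lambda_j+\delta^2)$ and $Xw_j$ spans the $j$th noise-free principal component. Thus, for pervasive factors, the finite-$p$ form of \eqref{eq:old} holds with relative error $O_P(p^{-1/2}+\sqrt n/p)$. For fixed $n$ the two-term formula also holds almost surely.

\begin{proposition}[Almost sure limits]\label{prop:as}
Fix $n$, $F$ and $T$, and let $\Xi$ consist of the first $p$ rows of an infinite array. Let Assumption~\ref{a:noise} hold with $\tau=O(p)$ and $\kappa=O(p^\alpha)$, where $0\le\alpha<1$. Suppose that $B^\top B/p\to G_B\succ0$ and $\Gamma/p\to\Gamma_\infty\succ0$, and that the $j$th eigenvalue $\vartheta$ of $F^\top G_BF+\Gamma_\infty$ is simple, with unit eigenvector $w$. Assume one of the following:
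\begin{enumerate}
\item[(a)] $B$ consists of the first $p$ rows of an infinite array;
\item[(b)] $\sup_{l,\|a\|=1}\E|a^\top\xi_l|^{2q}=O(p^{q\alpha})$ for some $q>1/(1-\alpha)$, as is automatic when $\alpha<1/2$.
\end{enumerate}
Then, almost surely, $\sin^2\angle(h_j,\mc B)\to w^\top\Gamma_\infty w/\vartheta$, and $\angle(\Pi h_j,BFw)\to0$ if $Fw\ne0$.
\end{proposition}

\begin{remark}
The case $\alpha=0$, $\Gamma_\infty=\delta^2I$ gives \eqref{eq:old}. Unequal noise levels cannot be replaced by their average. For example, let $k=1$ and $n=2$, let all entries of $F^\top G_BF$ equal $2$, and let $\Gamma_\infty=\diag(1,4)$. Then $\vartheta=7$, $w=(1,2)/\sqrt5$, and the error tends to $17/35$. Formula \eqref{eq:old} with $\delta^2=5/2$ gives $5/13$.
\end{remark}

\subsection{Proof of the error decomposition}\label{sec:proof}

We build an approximate singular pair of $Y$ from $(u_j,v_j)$ and bound the norm of the remainder. That bound alone would give relative accuracy $\sqrt\eps$. We reach $\eps$ by showing that the remainder is nearly orthogonal to both parts of the approximation.

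\paragraph{Setup.}
Rescale so that $\kappa=1$, and drop the index $j$ from $s_j,\hat s_j,u_j,v_j$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\gamma$ and $\eta$, and $c$ is chosen last. Put
\[
\nu=\tau/s^2,\qquad \rho=\sqrt{\nu\eps},\qquad \beta=\eps\sqrt\nu .
\]
From \eqref{eq:eps}, \eqref{eq:bargap} and \eqref{eq:sizes},
\begin{equation}\label{eq:scales}
\NE_j\asymp\nu\lesssim1,\qquad n\lesssim\eps s^2,\qquad k\le s\beta,\qquad
\sqrt{n\tau}\lesssim s^2\rho,\qquad \rho^2\lesssim\beta\le\rho\le\sqrt\nu .
\end{equation}
Let $E=Z^\top Z-\Gamma$ and $E'=ZZ^\top-\Psi$. On $\R^p\times\R^n$ define the symmetric matrices
\[
\mc X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\quad
\mc Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad
\mc S=\diag(\Psi,\Gamma),\quad
\mc E=\mc Z^2-\mc S=\diag(E',E),
\]
and $\mc Y=\mc X+\mc Z$, $\mc J=I+\mc Z/s$, $\mc K=\mc X+\mc S/s-sI$. Multiplying out gives
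\begin{equation}\label{eq:key}
(\mc Y-sI)\mc J=\mc K+(\mc X\mc Z+\mc E)/s .
\end{equation}
By \eqref{eq:uv}, $x=(u,v)$ satisfies $\mc Kx=0$. Also $1/2\le\|x\|^2\le2$. Let $\mc P$ project onto the range of $\mc X$, which has dimension $2k$.

For deterministic unit vectors $\chi,\chi'$, Lemma~\ref{lem:mom} and Markov's inequality give
\begin{equation}\label{eq:inputs}
\begin{gathered}
|\ip{\chi'}{\mc Z\chi}|\lesssim1,\qquad
\|\mc P\mc Z\chi\|\lesssim\sqrt k,\qquad
\|\mc Z\|\lesssim s,\\
\|\mc E\chi\|\lesssim s^2\rho,\qquad
|\ip{\mc E\chi}{\chi'}|\lesssim s,\qquad
|\ip{\mc E\chi}{\mc Z\chi'}|\lesssim s^2 .
\end{gathered}
\end{equation}
For $g:=Zv/s$ they give
\begin{equation}\label{eq:g}
\|g\|^2=\NE_j+O(\nu\eps),\qquad
\|\Pi g\|+\|\Pi_{\mc V}g\|\lesssim\beta,\qquad
|\ip{g}{E'u}|\lesssim\frac{\sqrt{n\tau}+\tau}{s}\lesssim s\sqrt\nu .
\end{equation}
We apply Lemma~\ref{lem:mom} only to deterministic vectors and projectors, and we use Markov's inequality a number of times bounded by an absolute constant. All the bounds used therefore hold on one event of probability at least $1-\eta$. We work on that event.

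\paragraph{Step 1: the sample singular value is isolated.}
We have $Y^\top Y-\E Y^\top Y=E+X^\top\Pi Z+Z^\top\Pi X$. This matrix and its negative are bounded above, in the semidefinite order, by
\[
\sqrt\eps\,X^\top X+\big(\|E\|+\|\Pi Z\|^2/\sqrt\eps\big)I .
\]
Lemma~\ref{lem:mom}(e) gives $\|E\|\lesssim\sqrt\eps s^2$ and $\|\Pi Z\|^2\lesssim n+k^2\lesssim\eps s^2$. By the min--max principle, $|\hat s_i^2-\sigma_i^2|\lesssim\sqrt\eps(\sigma_i^2+\sigma_j^2)$. Hence $|\hat s_i-\sigma_i|\lesssim\eps^{1/4}(\sigma_i+\sigma_j)$ for all $i\le n$. For $i\ne j$ we have $\sigma_i+\sigma_j\le3|\sigma_i-\sigma_j|/\gamma$. So, for small $c$,
\[
|\hat s-s|\le\gamma s/4,\qquad |\hat s_i-s|\ge\gamma s/2\quad(i\ne j).
\]
Thus $\hat s$ is a simple eigenvalue of $\mc Y$, with eigenvector $(h_j,\hat w_j)$, and every other eigenvalue is at least $\gamma s/2$ from $s$.

\paragraph{Step 2: an approximate eigenvector.}
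Let $\mc R$ be the inverse of $\mc Y-sI$ on the orthogonal complement of this eigenvector, extended by zero. Then $\|\mc R\|\lesssim1/s$. Writing $\mc X=(\mc Y-sI)+(sI-\mc Z)$ shows that $\|\mc R\mc X\|\lesssim1$. By \eqref{eq:key}, the component of $\mc Jx$ orthogonal to the eigenvector is
\[
\mc R(\mc Y-sI)\mc Jx=\mc R(\mc X\mc P\mc Zx+\mc Ex)/s,
\]
and its norm is $\lesssim\sqrt k/s+\rho\lesssim\rho$. Moreover $\|\mc Jx\|\lesssim1$ and $\ip{x}{\mc Jx}=\|x\|^2+O(1/s)\ge1/4$. We may therefore project $\mc Jx$ on the eigenvector and rescale by $1+O(\rho)$ to obtain $\psi$ with $\mc Y\psi=\hat s\psi$ and
\begin{equation}\label{eq:psi}
\psi=\mc Jx+r=\big(u+g+r_1,\ v+Z^\top u/s+r_2\big),\qquad
\ip xr=0,\qquad \|r\|\lesssim\rho .
\end{equation}
Its two blocks $\psi_1$ and $\psi_2$ are nonzero multiples of $h_j$ and $\hat w_j$.

\paragraph{Step 3: the remainder in a deterministic direction.}
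We claim that, for each deterministic $\phi$,
\begin{equation}\label{eq:det}
|\hat s-s|\lesssim s\beta,\qquad |\ip\phi r|\lesssim\beta\|\phi\| .
\end{equation}
Apply \eqref{eq:key} to a deterministic $\chi$ and take the inner product with $\psi$:
\[
(\hat s-s)\ip{\mc J\chi}{\psi}-\ip{\mc K\chi}{\psi}
=\frac1s\ip{\mc P\mc Z\chi}{\mc X\psi}
+\frac1s\ip{\mc E\chi}{x+\mc Zx/s+r}.
\]
Since $\|\mc X\psi\|=\|\hat s\psi-\mc Z\psi\|\lesssim s$, the bounds \eqref{eq:inputs} and \eqref{eq:scales} give
\begin{equation}\label{eq:test}
\big|(\hat s-s)\ip{\mc J\chi}{\psi}-\ip{\mc K\chi}{\psi}\big|
\lesssim(\sqrt k+1+s\rho^2)\|\chi\|\lesssim s\beta\|\chi\| .
\end{equation}
Take $\chi=x$. Then $\mc K\chi=0$ and $\ip{\mc Jx}{\psi}=\|\mc Jx\|^2+O(\rho)\gtrsim1$, which proves the first claim.

For the second claim we may assume $\phi\perp x$, because $r\perp x$. After a permutation of coordinates, the symmetric dilation of $\bar Y$ is
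\[
\bar{\mc Y}=\begin{pmatrix}\mc X&\mc S^{1/2}\\ \mc S^{1/2}&0\end{pmatrix}.
\]
Its eigenvalues are $\pm s_i$, and its eigenvector $(x,\mc S^{1/2}x/s)$ for $s$ is orthogonal to $(\phi,0)$. By \eqref{eq:bargap}, the equation $(\bar{\mc Y}-sI)(\chi,\chi')=(\phi,0)$ has a deterministic solution with $\|\chi\|\lesssim\|\phi\|/s$. Its second row says $\chi'=\mc S^{1/2}\chi/s$, and its first row then says $\mc K\chi=\phi$. Now \eqref{eq:test} and the first claim give $|\ip\phi\psi|\lesssim\beta\|\phi\|$. Finally, $|\ip{\phi}{\mc Jx}|=|\ip{\phi}{\mc Zx}|/s\lesssim\beta\|\phi\|$. Subtracting proves \eqref{eq:det}.

\paragraph{Step 4: the remainder in the direction of the noise.}
We claim that
\begin{equation}\label{eq:rand}
|\ip{\Pi^\perp g}{r_1}|\lesssim\nu\eps .
\end{equation}
Apply $\Pi^\perp$ to $\hat s\psi_1=Y\psi_2$. Using $\Pi^\perp X=0$ and $\Pi^\perp\Psi u=s^2\Pi^\perp u$, we get
\[
\hat s\,\Pi^\perp r_1=\Pi^\perp\big[(s-\hat s)(u+g)+E'u/s+Zr_2\big].
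\]
Take the inner product with $g/\hat s$, and note that $\beta\sqrt\nu=\rho^2=\nu\eps$. The first term contributes $O(\beta\|g\|)=O(\nu\eps)$. The second contributes at most a constant times
\[
\frac{|\ip{g}{E'u}|+\|\Pi g\|\,\|E'u\|}{s^2}
\lesssim\frac{\sqrt\nu}{s}+\beta\rho\lesssim\nu\eps .
\]
For the third, write $s\ip{\Pi^\perp g}{Zr_2}=\ip{\Gamma v}{r_2}+\ip{Ev}{r_2}-s\ip{\Pi g}{Zr_2}$, and use \eqref{eq:det} with $\phi=(0,\Gamma v)$. Its contribution is at most a constant times
\[
\frac{\tau\beta+s^2\rho^2+s^2\beta\rho}{s^2}\lesssim\nu\eps .
\]

\paragraph{Conclusion.}
Let $Q=I-\Pi_{\mc V}$. Then
\[
\|Q\psi_1\|^2=\|Qu\|^2+\|Qg\|^2+2\ip{Qu}{g+r_1}+2\ip{Qg}{r_1}+\|Qr_1\|^2 .
\]
By \eqref{eq:g}, $\|Qg\|^2=\NE_j+O(\nu\eps)$. By \eqref{eq:inputs} and \eqref{eq:det}, the third term is $O(\beta\|Qu\|)$. Since $Qg=\Pi^\perp g+\Pi g-\Pi_{\mc V}g$, the fourth is $O(\nu\eps+\beta\rho)=O(\nu\eps)$ by \eqref{eq:rand}. The fifth is $O(\rho^2)$. Hence
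\begin{equation}\label{eq:last}
\|Q\psi_1\|^2=\|Qu\|^2+\NE_j+O\big(\eps\sqrt\nu\,\|Qu\|+\eps\nu\big)
=\big(1-\|\Pi_{\mc V}u\|^2\big)\big(1+O(\eps)\big),
\end{equation}
where the last step uses $\NE_j\asymp\nu$ and $\|u\|^2+\NE_j=1$. The same computation with $\mc V=\{0\}$ gives $\|\psi_1\|^2=1+O(\beta)$. Dividing \eqref{eq:last} by this proves \eqref{eq:main}. The choices $\mc V=\operatorname{span}(b_j)$ and $\mc V=\mc B$ give \eqref{eq:main2}, because $\ip{u}{b_j}^2=(1-\OS_j)(1-\RE_j)$.

For (ii), take $h_j=\psi_1/\|\psi_1\|$. Then $\|h_j-u-g\|\lesssim\rho+\beta\lesssim\rho$ and $\|\Pi g\|\lesssim\rho$, while $\rho^2\asymp\eps\NE_j$.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:two}]
The unit vector $\bar h^0=(Xw_j,\Gamma^{1/2}w_j)/\sigma_j$ satisfies $(\bar Y\bar Y^\top-\sigma_j^2I)\bar h^0=\diag(\Psi,0)\bar h^0$, which has norm at most $n\kappa$. For $i\ne j$ we have $|s_i^2-\sigma_j^2|\ge\gamma\sigma_j^2/2$. Hence $\sin\angle(\bar h^0,\bar h_j)\le2n\kappa/(\gamma\sigma_j^2)$. On the other hand, $\sin\angle(\bar h^0,(b_j,0))\ge\sqrt{\gamma\tau}/\sigma_j$. By the triangle inequality for sines,
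\[
\sin\angle(\bar h_j,(b_j,0))=(1+O(\eps'))\sin\angle(\bar h^0,(b_j,0)).
\]
The squares of these two sines are $1-\ip{u_j}{b_j}^2$ and $\OS_j^0+(1-\OS_j^0)\RE_j^0$. Now apply \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
Fix $y\in\R^n$ and $a\in\R^k$, with $a=0$ in case (b). The sequence $S_p=\|Ba+Zy\|^2$ is nondecreasing, and $\E S_p/p\to a^\top G_Ba+y^\top\Gamma_\infty y$. By Lemma~\ref{lem:mom}(a),(b) and rescaling, $\Var S_p=O(p^{1+\alpha})$. Choose an integer $m$ with $m(1-\alpha)>1$. Chebyshev's inequality and the Borel--Cantelli lemma show that $S_p/p$ converges almost surely to the same limit along $p=i^m$. Since $(i+1)^m/i^m\to1$, monotonicity extends this to all $p$. Polarization gives $Z^\top Z/p\to\Gamma_\infty$, and in case (a) also $B^\top Z/p\to0$. In case (b) the entries of $B^\top Z/p$ have summable $2q$th moments $O(p^{-q(1-\alpha)})$, so again $B^\top Z/p\to0$ almost surely.

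Therefore $Y^\top Y/p\to F^\top G_BF+\Gamma_\infty$ and $\|\Pi Z\|=o(\sqrt p)$. With a suitable choice of signs, $\hat w_j\to w$ and
\[
\Pi h_j=(BF+\Pi Z)\hat w_j/\hat s_j=BFw/\sqrt{p\vartheta}+o(1).
\]
The squared norm of this vector tends to $1-w^\top\Gamma_\infty w/\vartheta$, and both claims follow.
\end{proof}

\section{Estimable and non-estimable errors}\label{sec:est}

\subsection{Noise error is estimable}

For $k<n$ let $\ell=(n-k)^{-1}\sum_{i=k+1}^n\hat s_i^2$, with zero eigenvalues included. The ratio $\ell/\hat s_j^2$ is the statistic of \citet[Theorem~2]{bernstein}; see also \citet{yata} and \citet{gurdogan}.

\begin{theorem}[Estimating the noise error]\label{thm:est}
In the setting of Theorem~\ref{thm:main}, the following hold with probability at least $1-\eta$.

\noindent (i) For every symmetric matrix $\hat\Gamma$, which may depend on the data,
\[
\left|\frac{\hat w_j^\top\hat\Gamma\hat w_j/\hat s_j^2}{\NE_j}-1\right|
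\le C\Big(\eps+\frac{\|\hat\Gamma-\Gamma\|}{\tau}\Big).
\]
(ii) If $\Gamma$ is a multiple of the identity and $k<n$, then, with $C$ depending also on $k$,
\[
\left|\frac{\ell/\hat s_j^2}{\NE_j}-1\right|\le C\eps,
\qquad
\left|\frac{\ell/\hat s_j^2}{\sin^2\angle(h_j,\mc B)}-1\right|\le C(\eps+\eps'^2).
\]
\end{theorem}

Part (i) shows how to modify the statistic when the noise level varies over time. For fixed $n$ and diagonal $\Gamma$, factor analysis of the dates supplies a consistent $\hat\Gamma$ under the identification and regularity conditions of \citet{fortin}.

\begin{proof}
We keep the notation of Section~\ref{sec:proof}.

(i) By \eqref{eq:psi}, $\psi_2=v+d$ with $d=Z^\top u/s+r_2$, and $\|d\|^2\lesssim n/s^2+\rho^2\lesssim\eps$. By \eqref{eq:inputs} and \eqref{eq:det}, $|\ip vd|\lesssim\eps$ and $|\ip{\Gamma v}d|\lesssim\tau\eps$. Since $\|v\|^2=1+O(\eps)$ and $v^\top\Gamma v\asymp\tau$, we get $\hat w_j^\top\Gamma\hat w_j=(1+O(\eps))v^\top\Gamma v$. Also $\hat s=(1+O(\eps))s$. Replacing $\Gamma$ by $\hat\Gamma$ changes the quadratic form by at most $\|\hat\Gamma-\Gamma\|$.

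(ii) Let $\Gamma=\tau_0I$. The sum $(n-k)\ell$ of the $n-k$ smallest eigenvalues of $Y^\top Y$ is at most its trace on $\ker X$, where $Y=Z$. By Lemma~\ref{lem:mom}(b), $\ell\le\tau_0+O(\sqrt\tau)$. Conversely, $Y^\top Y\succeq Z^\top\Pi^\perp Z$, so Lemma~\ref{lem:mom}(a),(b),(e) gives
\[
(n-k)\ell\ge\tr Z^\top Z-\|\Pi Z\|_{\mathrm{Fr}}^2-k(\tau_0+\|E\|)
\ge(n-k)\tau_0-O(kn\sqrt\tau).
\]
As $n-k\ge n/(k+1)$, we have $|\ell-\tau_0|\le C\sqrt\tau$. Part (i) with $\hat\Gamma=\ell I$ gives the first bound. The second follows from it, \eqref{eq:main2} and \eqref{eq:sizes}.
\end{proof}

\subsection{Leakage error is non-estimable}

No estimator avoids the term $\eps'^2$. To see this, take $k=1$ and $B=\sqrt\mu\,b$ with $\|b\|=1$. Let the factor returns be i.i.d.\ $\mc N(0,1)$, and let the specific returns be i.i.d.\ $\mc N(0,\Delta)$ and independent of them. In this subsection probabilities are unconditional. Under the conditions below, $\eps\to0$ and $\eps'^2\asymp n/(p\mu)$ in probability.

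\begin{theorem}[A limit to estimability]\label{thm:leak}
Let $p$, $\mu$, $n/\mu$ and $n\mu/p$ tend to infinity. There are two choices of $(b,\Delta)$, both with $\frac12I\preceq\Delta\preceq\frac32I$, such that no statistic $\hat A=\hat A(Y)$ satisfies
\[
\frac{\hat A}{\sin^2\angle(h_1,b)}=1+o_P\Big(\min\Big\{1,\frac{n}{p\mu}\Big\}\Big)
\]
under both.
\end{theorem}

For pervasive factors $\mu\asymp p$. Theorems~\ref{thm:est}(ii) and~\ref{thm:leak} then show that, over the noise models of \citet{bernstein}, a ratio-consistent estimator of the out-of-subspace error exists if and only if $n=o(p^2)$.

\begin{proof}
Let $e_1,e_2$ be coordinate vectors and $t=1/(2\mu)$. The first model has $b=e_1$ and $\Delta=I$. The second has
\[
b=\sqrt{1-t^2}\,e_1+te_2,\qquad \Delta=I+\mu(e_1e_1^\top-bb^\top).
\]
The nonzero eigenvalues of $e_1e_1^\top-bb^\top$ are $\pm t$, so $\Delta$ has the stated bounds. In both models the columns of $Y$ are i.i.d.\ $\mc N(0,I+\mu e_1e_1^\top)$. The two errors $A_0$ and $A_1$ are thus functions of data with one common law.

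In the first model $\Psi=nI$, so $\LE_1=0$, and $\sigma_1^2=\mu\|F\|^2+p=(1+o_P(1))n\mu$. Theorem~\ref{thm:main} gives $A_0=(1+o_P(1))p/(n\mu)$, which tends to zero. Write $a_i=\ip{h_1}{e_i}$. Invariance under rotations fixing $e_1$ gives $\E(a_2^2/A_0)=1/(p-1)$. Hence $a_2^2=O_P(1/(n\mu))=o_P(t^2)$, and
\[
A_1-A_0=t^2(a_1^2-a_2^2)-2t\sqrt{1-t^2}\,a_1a_2=(1+o_P(1))t^2 .
\]
So $A_1/A_0=1+(1+o_P(1))\,n/(4p\mu)$, and no $\hat A$ approximates both $A_0$ and $A_1$ to the stated accuracy.
\end{proof}

\section{Sharpness of the decomposition}\label{sec:sharp}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k=1$.
\begin{enumerate}
\item[(i)] Let $Z$ have i.i.d.\ $\mc N(0,1)$ entries. For every fixed $n$ and $p\ge2$, as $\|X\|\to\infty$, $\|X\|^2\sin^2\angle(h_1,b_1)$ converges in law to $\chi^2_{p-1}$.
\item[(ii)] With the same noise, let $n=p\to\infty$ and $\|X\|^2=\theta n$ with $\theta>1$. The ratio $\sin^2\angle(h_1,b_1)/(1-\ip{u_1}{b_1}^2)$ converges in probability to a limit that is $1+3/\theta+O(\theta^{-2})$ for large $\theta$.
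\item[(iii)] Let $n\to\infty$ through even integers, with $p=n+1$ and $X=\sqrt\theta\,e_1\mathbf 1^\top$. There are two laws for $Z$, with i.i.d.\ columns and the same covariance, that satisfy Assumption~\ref{a:noise} with $\kappa=4$ and $\tau=n$ and have the following property. For every sufficiently large constant $\theta$, $\sin^2\angle(h_1,b_1)$ has different limits in probability under the two laws.
\end{enumerate}
\end{theorem}

By (i), no deterministic formula has relative error $o_P(p^{-1/2})$ throughout the class, whatever the sample size. By (ii), the second term of $\eps$ is attained. In (iii), Assumption~\ref{a:gap} holds with $\gamma=1/2$, and $\eps\to4/(1+\theta)$, an arbitrarily small constant. So unless $n\kappa/\sigma_j^2\to0$, no function of $X$ and the covariance of the noise is asymptotically exact throughout the class.

\begin{proof}
(i) Write $X=\|X\|b_1w^\top$. First-order perturbation of a simple singular value gives $\pm h_1=b_1+\Pi^\perp Zw/\|X\|+O_P(\|X\|^{-2})$, and $\|\Pi^\perp Zw\|^2\sim\chi^2_{p-1}$.

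(ii) For square Gaussian noise, $\sin^2\angle(h_1,b_1)\to1/\theta$ \citep[Section~3.1]{bgn}. Here $\Gamma=\Psi=nI$. With $t=n/s_1^2$, equations \eqref{eq:uv} give $u_1\parallel b_1$, $\|u_1\|=\|v_1\|$ and $\theta=(1-t)^2/t$. Hence $1-\ip{u_1}{b_1}^2=t/(1+t)$. The ratio tends to $(1+t)/(1-t)^2$, and $t=1/\theta+O(\theta^{-2})$.

(iii) Let $g,g'$ be independent standard Gaussian vectors in $\R^{n/2}$. Under law I a column of $Z$ is $(0,\sqrt{3/2}\,g,\sqrt{1/2}\,g')$. Under law II it is $(0,\sqrt2g,0)$ with probability $3/4$ and $(0,0,\sqrt2g')$ with probability $1/4$. The covariances agree, $\Gamma=nI$, and the moment conditions follow from Gaussian moments.

Put $N=Z^\top Z/n$ and $w=\mathbf1/\sqrt n$, so that $Y^\top Y/n=\theta ww^\top+N$. By the usual bound on the norm of a Gaussian matrix, $\|N\|\le7$ with probability tending to one under both laws. Under law I, the distribution of $N$ is rotation invariant. Under law II, given the types of the columns, $N$ is a direct sum of two rotation invariant Wishart matrices. By this invariance and the theorem of \citet{mp}, the spectral measure of $N$ at $w$ converges in probability to a deterministic measure $\pi$, the limiting eigenvalue distribution of $N$. Under law I, $N$ dominates one half of a square white Wishart matrix, so $\pi(\{0\})=0$. Under law II the first summand has size $(3/4+o_P(1))n$ and rank at most $n/2$, so $\pi(\{0\})\ge1/4$. The two measures therefore differ.

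Let $m(y)=\int(y-z)^{-1}\pi(dz)$ and $\theta>8$. The top eigenvalue $\hat y$ of $\theta ww^\top+N$ solves $\theta w^\top(\hat yI-N)^{-1}w=1$, and $\hat w_1$ is proportional to $(\hat yI-N)^{-1}w$. So $\hat y$ converges to the solution $y=y(\theta)\ge\theta$ of $\theta m(y)=1$, and
\[
\cos^2\angle(h_1,b_1)=\frac{\theta\ip{w}{\hat w_1}^2}{\hat y}
\longrightarrow-\frac{m(y)}{y\,m'(y)}=\frac{\theta y'(\theta)}{y(\theta)} .
\]
By the inverse function theorem, $1/y$ is analytic in $1/\theta$ near zero, with $y/\theta\to1$. The displayed limit is therefore analytic in $1/\theta$ near zero. If the limits for the two laws agreed on an unbounded set of $\theta$, they would agree for all large $\theta$. The two functions $y(\theta)$ would then have constant ratio, necessarily $1$. The two transforms $m$, and so the two measures, would coincide. This is a contradiction.
\end{proof}

\section{Relation to prior work}\label{sec:prior}

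The split into out-of-subspace and rotation error, the form of the moment conditions, and the question of estimability are taken from \citet{bernstein}. The structure of their limit goes back to \citet{jung}. The proof of Proposition~\ref{prop:as} adds polarization to their monotone subsequence argument.

The closest finite-sample result for factor models that we know is that of \citet{fyz}, who give first-order expansions, upper bounds and row-wise normal approximations over a wide range of $n$ and $p$. Their noise is a fixed linear transformation of independent sub-Gaussian variables and is independent over time. In our notation they require $\sigma_k^2\gtrsim\kappa(n+p)\log(n+p)$ and $n\gtrsim\log(n+p)$, which excludes the setting of \eqref{eq:old}. Theorem~\ref{thm:main} includes that setting, has no logarithmic factor, and identifies the angle itself even when leakage dominates. It does not give row-wise inference.

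\citet{kl} and \citet{jirak} give sharp approximations for the error of sample spectral projectors from i.i.d.\ observations, where those projectors are consistent. Their target, like that of \citet{wangfan} and \citet{chp}, is an eigenvector of the full covariance matrix, so leakage does not arise. \citet{onatski} and \citet{bgn} cover bounded spikes under more structured noise. Theorem~\ref{thm:sharp}(iii) shows that some such structure is necessary.

It is well known that anisotropic noise biases PCA \citep{cr,zcw}. \citet{liu} exhibit such a bias in eigenspace perturbation bounds, and \citet{ffhl} expand eigenvectors with diverging spikes under heterogeneous Wigner-type noise. The condition $\sqrt n/p\to0$ appears in \citet{bai} for the normal limit of estimated loadings. We add the exact contribution of the bias to the angle, and the necessity of this condition for estimating the angle by any method.

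Symmetric dilation is a standard device. The matrix $\mc K$ in our proof corresponds to the first iterate of the matrix Dyson equation \citep[see][]{aek}, and $\bar Y$ linearizes it. The decoupling in Lemma~\ref{lem:mom}(e) follows \citet{vershynin}, and the absence of logarithms rests on \citet{tikhomirov}.

\section{Conclusion}

The error of a separated principal component with a diverging eigenvalue equals, up to a factor $1+O_P(\eps)$, the corresponding angle for the bordered matrix. For pervasive factors and stationary, serially independent noise, the fixed-$n$ formula \eqref{eq:old} remains valid while $n=o(p^2)$. Beyond that range a third term can matter, and the data do not reveal it. Our results do not cover eigenvalues whose relative gap vanishes, as happens when a factor's variance is negligible compared with $\tau/n$.

\appendix
\section{Supporting results}\label{app}

In this appendix $C$ denotes an absolute constant.

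\subsection{A norm bound under four moments}

We use two published results.

\emph{Tikhomirov's theorem} \citep[Theorem~1, with exponent $4$ and sample size $2n$]{tikhomirov}. Let $y_1,\dots,y_{2n}\in\R^n$ be i.i.d.\ and centered, with identity covariance and $\E(a^\top y_1)^4\le30$ for unit $a$. Then $\|\sum_iy_iy_i^\top\|\le C(n+\max_i\|y_i\|^2)$ with probability at least $1-1/n$.

\emph{The Hoffmann-J\o rgensen inequality} \citep[Proposition~6.8]{lt}. Let $S$ be a finite sum of independent symmetric random elements $U_i$ of a normed space. If $\Pr(\|S\|>t)\le1/72$, then $\E\|S\|^2\le C(t^2+\E\max_i\|U_i\|^2)$.

\begin{lemma}\label{lem:norm}
Let $x_1,\dots,x_n\in\R^n$ be independent, with $\E(a^\top x_l)^4\le1$ for unit $a$. Then $\E\|\sum_lx_lx_l^\top\|\le C(n+\E\max_l\|x_l\|^2)$.
\end{lemma}

\begin{proof}
For $n<72$ this follows from the triangle inequality, so let $n\ge72$. Put $R^2=2\E\max_l\|x_l\|^2$. Then $\Pr(\max_l\|x_l\|\le R)\ge1/2$. Splitting according to the first index with $\|x_l\|>R$ and using independence gives $\sum_l\E\|x_l\|^21_{\{\|x_l\|>R\}}\le R^2$. After truncation we may thus assume $\|x_l\|\le R$.

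Let $y=\pm x_J$, with an independent uniform sign and an independent uniform index $J$. Its covariance $V$ satisfies $V\preceq I$. Let $y'$ be $(I-V)^{1/2}$ times an independent vector of uniform signs. Then $y+y'$ is symmetric, has identity covariance and norm at most $R+\sqrt n$, and its fourth marginal moments are at most $(1+3^{1/4})^4<30$. Take $2n$ independent copies. By the two results above, the matrix with columns $y_i+y_i'$ has expected squared norm at most $C(n+R^2)$. Jensen's inequality in the $y_i'$ gives $\E\|\sum_iy_iy_i^\top\|\le C(n+R^2)$.

Keep only one summand for each distinct value among $J_1,\dots,J_{2n}$. This does not increase the norm. The result is distributed as $\sum_l\iota_lx_lx_l^\top$, where the indicators $\iota_l$ are independent of $(x_l)$ and have a common mean of at least $1-e^{-2}$. Jensen's inequality in $(\iota_l)$ completes the proof.
\end{proof}

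\subsection{Moments of the specific returns}

\begin{lemma}\label{lem:mom}
Let Assumption~\ref{a:noise} hold with $\kappa=1$, and put $E=Z^\top Z-\Gamma$ and $E'=ZZ^\top-\Psi$. For deterministic unit vectors $a,a'\in\R^p$ and $y,y'\in\R^n$:
\begin{enumerate}
\item[(a)] $\E(a^\top Zy)^2\le1$;
\item[(b)] $\E(y'^\top Ey)^2\le C\tau$ and $\E\|Ey\|^2\le Cn\tau$;
\item[(c)] $\E(a'^\top E'a)^2\le Cn$ and $\E\|E'a\|^2\le Cn\tau$;
\item[(d)] $\E|a^\top ZEy|\le C(\sqrt{n\tau}+n)$ and $\E|a^\top E'Zy|\le C(\sqrt{n\tau}+\tau)$;
\item[(e)] $\E\|E\|\le C(\sqrt{n\tau}+n)$ and $\E\|\Pi Z\|^2\le C(n+k^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=TT^\top$, $x=Ty$, $x'=Ty'$, $\zeta_l=a^\top\xi_l$, $\Delta_l=\E\xi_l\xi_l^\top$ and $G=\Xi^\top\Xi-\E\Xi^\top\Xi$. Then $E=T^\top GT$ and $\Psi=\sum_lK_{ll}\Delta_l$. The norms of $K,x,x',\Delta_l$ are at most $1$, and $\|K\|_{\mathrm{Fr}}^2\le n$. Since $\tau\ge1$,
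\[
\E G_{lm}^2\le\tau,\qquad \E\|\xi_l\|^4\le2\tau^2,\qquad \E\zeta_l^2\|\xi_l\|^2\le2\tau .
\]
We use the following orthogonality repeatedly. Consider a sum over $q$-tuples of distinct indices, in which each term is a function of the corresponding $q$ columns and has mean zero in each column when the others are fixed. Terms with different index sets are orthogonal. So the mean square of the sum is at most $q!$ times the sum of the mean squares.

(a) This follows from $a^\top Zy=\sum_lx_l\zeta_l$.

(b) Apply orthogonality to the diagonal and off-diagonal parts of $\sum_{l,m}x'_lx_mG_{lm}$. Then sum over an orthonormal basis of vectors $y'$.

(c) Write
\[
E'a=\sum_lK_{ll}(\zeta_l\xi_l-\Delta_la)+\sum_{l\ne m}K_{lm}\zeta_m\xi_l .
\]
Each sum has mean square norm at most $2n\tau$, and its inner product with $a'$ has mean square at most $2n$.

(d) Set $U=a^\top ZEy-a^\top\Psi Zy$. Then also $U=a^\top E'Zy-a^\top Z\Gamma y$. By (a), $\E|a^\top\Psi Zy|\le n$ and $\E|a^\top Z\Gamma y|\le\tau$. It therefore suffices to show $\E|U|\le C\sqrt{n\tau}$. Split $a^\top ZEy=\sum_{i,l,m}\zeta_iK_{il}G_{lm}x_m$ into four parts.

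The terms with $l=m$ sum to at most $\|\zeta\|(\sum_lG_{ll}^2x_l^2)^{1/2}$ in absolute value. This has mean at most $\sqrt{n\tau}$.

The terms with $i,l,m$ distinct have a sum with mean square at most $6n\tau$, by orthogonality.

The terms with $i=m\ne l$ sum to $\sum_mx_m\zeta_m\xi_m^\top\sum_{l\ne m}K_{ml}\xi_l$. Conditioning on $\xi_m$ shows that the $m$th summand has mean square at most $2\tau x_m^2$. The sum therefore has mean absolute value at most $\sqrt{2n\tau}$.

The terms with $i=l\ne m$, after subtracting $a^\top\Psi Zy$, sum to
\[
\sum_{l\ne m}K_{ll}x_m(\zeta_l\xi_l-\Delta_la)^\top\xi_m-\sum_lK_{ll}x_l\,a^\top\Delta_l\xi_l .
\]
By orthogonality these two sums have mean squares at most $4n\tau$ and $1$.

(e) Let $b=[b_1\cdots b_k]$. Then $\|\Pi Z\|^2\le n+\|b^\top E'b\|_{\mathrm{Fr}}$, which by (c) has mean at most $n+Ck\sqrt n$. This proves the second bound.

For the first, let $\omega=\E\|G\|$, which is finite and at least $\E\|E\|$. Note that $\E\|\Xi\|^2\le\tau+\omega$. The diagonal part of $G$ has expected norm at most $\sqrt{n\tau}$. The off-diagonal part is four times the average of $\Xi_A^\top\Xi_{A^c}$ over all $A\subset\{1,\dots,n\}$, where $\Xi_A$ is $\Xi$ with the columns outside $A$ set to zero. Fix $A$, condition on $\Xi_A$, and apply Lemma~\ref{lem:norm} to the columns of $\Xi_A^\top\Xi_{A^c}/\|\Xi_A\|$. This gives
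\[
\E\|\Xi_A^\top\Xi_{A^c}\|^2\le C\Big(n\,\E\|\Xi\|^2+\E\max_{m\notin A}\|\Xi_A^\top\xi_m\|^2\Big).
\]
Given $\xi_m$, the variable $\|\Xi_A^\top\xi_m\|^2=\sum_{l\in A}(\xi_l^\top\xi_m)^2$ has mean at most $n\|\xi_m\|^2$ and variance at most $n\|\xi_m\|^4$. The expected maximum is thus at most
\[
n\,\E\|\Xi\|^2+\Big(n\sum_m\E\|\xi_m\|^4\Big)^{1/2}\le n(\tau+\omega)+2n\tau .
\]
Altogether $\omega\le\sqrt{n\tau}+C\sqrt{n(\tau+\omega)}$, which implies $\omega\le C(\sqrt{n\tau}+n)$.
\end{proof}

\end{document}
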